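# Square-Root Many Moments for Mixtures of Polynomial Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor methods for mixtures of linear regressions need the monomials in the covariates to be linearly independent, which fails for ordinary polynomial features. We ask how many moments of the response are then needed to recover $k$ components. With $d\ge3$ features, we show that $r\ge 3$ moments identify a generic mixture whenever
$$k<\binom{r+1}{2}-\frac{r^2-1}{d+1}.$$
This holds for every analytic feature map for which ordinary regression is identifiable. For polynomial regression, identifiability fails when the inequality is reversed. Thus about $\sqrt{2k(d+1)/(d-1)}$ moments are needed, against $2k-1$ for Prony's method. For a fixed polynomial feature map with enough features and random coefficients, we also give a polynomial-time algorithm whose number of moments is optimal up to logarithmic factors.

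## 1. Introduction

The Spectral Experts algorithm of Chaganty & Liang (2013) regresses $y^p$ on $x^{\otimes p}$ to estimate the moment tensors of a mixture of linear regressions, and then factorizes these tensors. The regressions must have full rank. As the authors note, this fails already for $x=(1,t,t^2)$. For $x=(t,\dots,t^d)$ they argue, by counting dimensions, that every algorithm needs at least $k/2$ moments.

Our goal is to find the true price of algebraic dependence among the features. For specially arranged components it is indeed linear in $k$, for any design. The count, however, pools coordinates that belong to different powers of $y$. Kept apart, the first $r$ powers supply about $dr^2/2$ numbers, so a typical mixture might be determined by $O(\sqrt k)$ moments. The difficulty is that no tensor of order two or more is observed in full.

We prove that the corrected count gives the threshold, and that polynomial features are a worst case among analytic designs (Theorem 1). When there are exactly as many equations as unknowns, we prove finiteness but leave uniqueness open. We then give a two-stage algorithm, Matched Experts, which for instance recovers a random mixture of $k$ cubic regressions from $\tilde O(\sqrt k)$ moments in polynomial time (Theorem 2).

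### 1.1 Notation

We write $[k]=\{1,\dots,k\}$, and $\tilde O$ hides powers of $\log k$. Unmarked norms are Euclidean, $L^2$ or operator norms. A property is *generic*, or holds at a *general* point, if it holds outside a proper algebraic subset. Put
$$T_r=\binom{r+1}2,\qquad N_r=(d-1)T_r+r+1,\qquad \kappa(d,r)=\frac{N_r}{d+1}=T_r-\frac{r^2-1}{d+1}.$$

## 2. Model

Given $x\in\mathbb R^d$, we draw $h\sim\mathrm{Multinomial}(\pi)$ and an independent noise $\epsilon$ of known distribution, and observe
$$y=\langle\beta_h,x\rangle+\epsilon .$$
The parameters are $\theta=(\pi,B)$, where $B=(\beta_1,\dots,\beta_k)$. Define
$$M_p=\sum_h\pi_h\beta_h^{\otimes p},\qquad m_p(x)=\langle M_p,x^{\otimes p}\rangle=\sum_h\pi_h\langle\beta_h,x\rangle^p .$$

The function $\mathbb E[y^p\mid x]$ is $m_p(x)$ plus a known combination of $m_0,\dots,m_{p-1}$. A regression determines its fitted values even when it is singular. So for a known design, the moments $\mathbb E[y^px^{\otimes p}]$ with $p\le r$ carry the same information as the functions $m_1,\dots,m_r$ on the support of $x$. We say that *$r$ moments identify $\theta$* if, up to relabeling, no other mixture of at most $k$ components has the same functions.

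A *nondegenerate arc* is a $C^{d-1}$ curve $x(\tau)$ such that $x(0),x'(0),\dots,x^{(d-1)}(0)$ are linearly independent. Asking the support to contain one is mild. Suppose $x=x(t)$ is analytic, $t$ is uniform on $[-1,1]^b$, and $\mathbb E[xx^\top]\succ0$. Take an analytic path through $d$ interior points with independent feature vectors. The features are linearly independent along this path, so their Wronskian is nonzero somewhere, and we have such an arc.

## 3. Matched Experts algorithm

For the algorithm, let $t$ be uniform on $[-1,1]^b$. Let $x(t)$ consist of $d$ linearly independent polynomials of degree at most $q$ whose span contains $1,t_1,\dots,t_b$. Write $s=b+1$. We assume $\|\beta_h\|\le A$ and $1/A\le k\pi_h\le A$ for a constant $A$.

To see what the moments contain, note that
$$\sum_{p\ge0}\frac{(i\omega)^p}{p!}\,m_p(x)=\sum_h\pi_he^{i\langle\beta_h,\omega x\rangle}.$$
The first $r$ terms thus approximate the Fourier transform of the mixing distribution on the $s$-dimensional cone $\{\omega x(t)\}$, up to frequencies of order $r$. One ray of this cone resolves about $r$ components. We will use the whole cone to resolve about $r^s$.

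Let $\omega$ be uniform on $[-2,-1]\cup[1,2]$, independently of $t$, and put $\xi=\omega x(t)$. After a linear change of features, which alters only constants, $\mathbb E[\xi\xi^\top]=I$. Set
$$\zeta=(\log k)^{-2},\qquad R=(\log k)^{4q},\qquad \lambda=k^{1/s}R\log k,\qquad r=\lceil C_0\lambda\rceil .$$
We rescale the parameters as $v_h=\lambda\beta_h$ and $w_h=k\pi_h$, and define the following functions of $(\omega,t)$:
$$\phi_v=e^{i\langle v,\xi\rangle},\qquad \psi_v=\sum_{p=0}^r\frac{(i\langle v,\xi\rangle)^p}{p!}.$$
For a large constant $C_0$, Taylor's theorem gives
$$|\psi_v-\phi_v|+\|\nabla_v\psi_v-\nabla_v\phi_v\|\le2^{-r}\qquad\text{whenever }\|v\|\le3A\lambda. \tag{1}$$

The first $r$ moments determine $Y=\sum_hw_h\psi_{v_h}$ exactly. We correlate $Y$ with $\psi_v$ to locate the $v_h$ roughly, and then refine all the components together. Below, $\gamma$ is a small constant.

> **Algorithm 1: Matched Experts**
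>
> **Input:** polynomial estimates $\hat m_p(t)$ of $m_p(x(t))$, of degree at most $pq$, for $p\le r$, with $\hat m_0=1$; an accuracy $\varepsilon$. Put $\hat Y=k\sum_{p\le r}(i\lambda\omega)^p\hat m_p(t)/p!$.
>
> 1. **Matched filter.** Give each $v$ in $\mathcal G=\{v\in\zeta\mathbb Z^d:\|v\|\le2A\lambda\}$ the score $\operatorname{Re}\mathbb E[\hat Y\overline{\psi_v}]$. For $h=1,\dots,k$, let $\tilde v_h$ be the remaining point of highest score, and delete all points within $2R$ of it.
> 2. **Refinement.** For $z=(z_{h0},z_h)_{h\in[k]}\in(\mathbb R\times\mathbb R^d)^k$, define
> $$\Psi(z)=\sum_hz_{h0}\,\psi_{\tilde v_h+z_h/z_{h0}},\qquad Jz=\sum_h\big(z_{h0}+i\langle z_h,\xi\rangle\big)\psi_{\tilde v_h}.$$
> Let $\mathcal C=\{z:1/A\le z_{h0}\le A,\ \|z_h\|_\infty\le\gamma z_{h0}\}$. Starting anywhere in $\mathcal C$, repeat $\Theta(\log(k/\varepsilon))$ times:
> $$z\leftarrow\operatorname{Proj}_{\mathcal C}\big(z+\operatorname{Re}J^*(\hat Y-\Psi(z))\big).$$
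>
> **Output:** $\hat\pi_h=z_{h0}/k$ and $\hat\beta_h=(\tilde v_h+z_h/z_{h0})/\lambda$.

**Related work.** Algorithms for many components have advanced greatly (Chen et al., 2020; Diakonikolas & Kane, 2024; Cao et al., 2026), but these works assume Gaussian covariates. Wang et al. (2015) give a general moment-completion framework for mixtures. For unrestricted random coefficients, $M_p$ is identified exactly when no nonzero form of degree $p$ vanishes on the design (see Botosaru & Powell, 2026). For covariates on a curve, the best general guarantee we know is linear in $k$: Prony's method recovers the values $\langle\beta_h,x\rangle$ at each $x$ from $2k-1$ moments.

In geometric terms, our question concerns secant varieties. The case $d=2$ is the Waring problem for ternary forms (Alexander & Hirschowitz, 1995; Chiantini et al., 2017). The general bound of Taveira Blomenhofer & Casarotti (2023) concerns an irreducible representation. Here that means a single moment $m_r$, which has room for only $O(r)$ components. The criterion of Massarenti & Mella (2022) turns dimension statements into uniqueness at the cost of one component. We avoid that cost by using the contact-locus method of Chiantini & Ciliberto (2002) and Chiantini & Ottaviani (2012); Lemma 1 is a version of their criterion. Appendix A.4 adapts Terracini's argument for plane curves (see Brambilla & Ottaviani, 2008) to a simultaneous Waring problem, whose case of two forms was studied by Angelini et al. (2018).

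Greedy correlation followed by local refinement is familiar from sketching (Keriven et al., 2018). In our setting the frequencies are confined to a low-dimensional cone, so the correlation kernel decays slowly. Our analysis borrows Gram-matrix decoupling from Vershynin (2012) and a series expansion from Duffin & Eachus (1942).

## 4. Theoretical results

**Theorem 1 (Identifiability threshold).** *Let $d\ge3$ and $r\ge3$.*

*(a) Suppose the support of $x$ contains a nondegenerate arc. If $k<\kappa(d,r)$, then $r$ moments identify a generic $\theta$. If $k=\kappa(d,r)$, they determine a generic $\theta$ up to finitely many possibilities.*

*(b) Suppose $x=(1,t,\dots,t^{d-1})$ or $x=(t,\dots,t^d)$. If $k>\kappa(d,r)$, then a generic $\theta$ shares its first $r$ moments with a continuum of mixtures.*

Since $\kappa(d,r)\ge(r+1)^2/4$, the order $r=\max\{3,\lfloor2\sqrt k\rfloor\}$ suffices for every design in (a). There is no rank condition on $B$, and $k$ may far exceed $d$.

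Genericity cannot be dropped. If all the $\beta_h$ lie on a line, the problem contains the univariate one, where two different $k$-point distributions can share $2k-2$ moments.

**Theorem 2 (Recovery by Matched Experts).** *Fix $A$ and a feature map as in Section 3, with $d\ge2(b+1)$. Fix weights with $1/A\le k\pi_h\le A$. Let the $\beta_h$ be independent, with densities supported in the ball of radius $A$ and of $C^{b+2}(\mathbb R^d)$ norm at most $A$.*

*With probability $1-o(1)$ as $k\to\infty$, the following holds for all $\varepsilon\in(0,1)$. If $\|\hat m_p-m_p\|\le\varepsilon e^{-Cr}$ for all $p\le r$, where*
$$r=\tilde O\big(k^{1/(b+1)}\big),$$
*then Algorithm 1 uses $\mathrm{poly}(k,\log(1/\varepsilon))$ arithmetic operations and, after relabeling,*
$$|\hat\pi_h-\pi_h|\le\varepsilon,\qquad\|\hat\beta_h-\beta_h\|\le\varepsilon\qquad\text{for all }h\in[k].$$
*Conversely, if $r\le ck^{1/(b+1)}$, then almost surely $r$ moments do not identify $\theta$.*

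All constants, including the degree of the polynomial, depend on $A$ and the feature map. The running time is counted from the moments. For noise with an exponential moment, we show in Section 4.4 that $\varepsilon^{-2}\exp(\tilde O(k^{1/(b+1)}))$ samples suffice to estimate them.

We now state the lemmas behind the two theorems. They are proved in the appendices.

### 4.1 Identifiability from moments

For $X\subset\mathbb C^d$, let $H(X)$ be the complex span of the polynomials $\beta\mapsto\langle\beta,x\rangle^p$, with $x\in X$ and $0\le p\le r$. The pairing here is bilinear. When $X$ is the support of $x$, knowing $r$ moments means knowing $\sum_h\pi_hQ(\beta_h)$ for all $Q\in H(X)$.

For a space $H$ of polynomials and $B\in(\mathbb C^d)^k$, let $L(B)$ be the kernel of
$$H\to\mathbb C^{k(d+1)},\qquad Q\mapsto\big(Q(\beta_h),\nabla Q(\beta_h)\big)_{h\in[k]}.$$
Consider two conditions:

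- **(R1)** This map is onto.
- **(R2)** The Hessians $\nabla^2Q(\beta_1)$, for $Q\in L(B)$, have no common nonzero null vector.

Call $H$ *independent* if some $B$ satisfies (R1), and *regular* if some $B$ satisfies both conditions. Both properties survive enlarging $H$ and changing variables linearly.

**Lemma 1 (Criterion).** *Let $H$ contain the affine functions. If $H$ is independent, the functional $Q\mapsto\sum_h\pi_hQ(\beta_h)$ determines a generic $\theta$ up to finitely many possibilities. If $H$ is regular, it determines a generic $\theta$ up to relabeling.*

The next lemma reduces every design to a union of $d-1$ lines through a point. In coordinates $\beta=(a,c_1,\dots,c_{d-1})$, put
$$H_\star=\sum_{i=1}^{d-1}\mathbb C[a,c_i]_{\le r}.$$

**Lemma 2 (Reduction to a star).** *If $H_\star$ is independent, or regular, then so is $H(X)$ for every $X$ containing a nondegenerate arc.*

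**Lemma 3 (The star).** *Let $d,r\ge3$. Then $H_\star$ is independent if $k\le\kappa(d,r)$, and regular if $k<\kappa(d,r)$.*

### 4.2 Analysis of the matched filter

Assume the hypotheses of Theorem 2. Let $K(v)=\mathbb E[\phi_v]$, which is real because $\xi$ is symmetric. Let $J_0z=\sum_h(z_{h0}+i\langle z_h,\xi\rangle)\phi_{v_h}$. The randomness of $B$ is used only in the following lemma.

**Lemma 4 (Incoherence).** *With probability $1-o(1)$:*

*(a) $\|v_h-v_{h'}\|>4R$ for all $h\ne h'$;*

*(b) $\big|\sum_{h:\|v_h-v\|>R}w_hK(v_h-v)\big|\le\zeta^{1/8}$ for all $v\in\mathcal G$;*

*(c) $\|J_0^*J_0-I\|=o(1)$.*

**Lemma 5 (Initialization).** *On this event, if $\|\hat Y-Y\|\le1/k$, then after relabeling $\max_h\|\tilde v_h-v_h\|=o(1)$.*

### 4.3 Analysis of the refinement

The initial error is small for each component, but its total Euclidean norm may be large. We therefore need a contraction on all of $\mathcal C$. Let $z^*=(w_h,\,w_h(v_h-\tilde v_h))_h$, so that $\Psi(z^*)=Y$.

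**Lemma 6 (Contraction).** *In the setting of Lemma 5, for small $\gamma$ and large $k$, each iteration $z\mapsto z^+$ satisfies*
$$\|z^+-z^*\|\le\tfrac12\|z-z^*\|+2\|\hat Y-Y\|.$$

### 4.4 Synthesis

*Proof of Theorem 1.* Part (a) follows from Lemmas 1–3. In (b), $m_p$ lies in a space of dimension $p(d-1)+1$. So $\theta\mapsto(m_1,\dots,m_r)$ is a polynomial map from dimension $k(d+1)-1$ to the smaller dimension $N_r-1$. It has constant rank near a general point, so the fiber through that point has positive dimension. ∎

*Proof of Theorem 2.* For large $C$,
$$\|\hat Y-Y\|\le ke^{2\lambda}\max_p\|\hat m_p-m_p\|\le\varepsilon/k.$$
By Lemmas 4–6 the final iterate is within $5\varepsilon/k$ of $z^*$, which gives the error bounds for large $k$.

The grid has $\mathrm{poly}(k)$ points. Each expectation in the algorithm integrates a polynomial of degree $O(r)$ in $s$ variables over two boxes, and $\mathcal C$ is a product of $k$ fixed polytopes. This gives the running time.

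Finally, $(m_1,\dots,m_r)$ lies in a space of dimension at most $\sum_{p\le r}\binom{pq+b}{b}=O(r^{b+1})$. The converse follows as in Theorem 1(b). ∎

To estimate the moments, suppose $\mathbb Ee^{c|\epsilon|}<\infty$. Define polynomials $P_p$ by $\sum_pP_p(y)z^p/p!=e^{zy}/\mathbb Ee^{z\epsilon}$. Then $\mathbb E[P_p(y)\mid x]=m_p(x)$, and Cauchy's estimate on a small circle gives $\mathbb E[P_p(y)^2\mid x]\le C^{p+1}(p!)^2$. Estimating the Legendre coefficients of $m_p$ by means of $n$ samples gives
$$\mathbb E\sum_{p\le r}\|\hat m_p-m_p\|^2\le e^{O(r\log r)}/n.$$
Markov's inequality yields the sample size stated after Theorem 2.

## 5. Examples

The table lists the largest $k$ identified by Theorem 1. A star means that one more component is determined up to finitely many possibilities.

| Moments $r$ | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Prony's method | 2 | 2 | 3 | 5 | 10 |
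| $d=3$ | 3* | 6 | 8* | 30 | 110 |
| $d=4$ | 4 | 6* | 10 | 35 | 130 |
| $d=8$ | 5 | 8 | 12 | 43* | 165 |

**The features $(1,t,t^4,t^7)$.** Chaganty & Liang use this map in their experiments. Since $t\cdot t^7=t^4\cdot t^4$, it violates their full-rank condition. Theorem 1 shows that three moments nevertheless identify up to four generic components. Theorem 2 also applies to this map.

**Point masses.** The proof of Theorem 1(a) allows complex arcs. For $x(t)=(1-t^2,\,i(1+t^2),\,2t)$, every member of $H(X)$ is harmonic. Hence $k$ generic point masses in $\mathbb R^3$ are determined by their multipole moments up to order $r\ge3$ whenever $4k<(r+1)^2$.

## 6. Conclusion

For generic mixtures and analytic features, the identifiability condition of ordinary regression is enough for $O(\sqrt k)$ moments to determine $k$ components. The threshold is attained by polynomial features. For random mixtures, an efficient algorithm comes within logarithmic factors of the optimal order. It remains to decide uniqueness at $k=\kappa(d,r)$, and to obtain a running time that is also polynomial in $d$.

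## A. Proofs: Identifiability

Write $D=d-1\ge2$ and $E=N_r-k(d+1)$. A polynomial is *singular* at a point if it vanishes there together with its gradient.

### A.1 Proof of Lemma 1

Let $\mathrm{ev}_\beta\in H^*$ be evaluation at $\beta$, and define $M(\pi,B)=\sum_h\pi_h\mathrm{ev}_{\beta_h}$ on $\mathbb C^{k(d+1)}$. Let $U$ be the set where all $\pi_h\neq0$ and (R1) holds. In the regular case, also require (R2) at every $\beta_h$. These are rank conditions, so by symmetry $U$ is a nonempty Zariski open set. On $U$, the differential of $M$ is injective with image $L(B)^\perp$.

The closure $Z$ of the image of $M$ therefore has dimension $k(d+1)$. Remove from $Z$ its singular locus and the closure of $M(U^c)$, which both have smaller dimension. Let $V\subset U$ be the preimage of what remains. Then $V$ is a union of fibers, and $M:V\to Z$ is a local biholomorphism, so these fibers are finite. The set $V$ is nonempty, Zariski open and invariant under scaling $\pi$. It thus contains a generic real $\theta$ with $\sum_h\pi_h=1$.

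Now let $H$ be regular, and suppose $M(\theta')=M(\theta)$ with $\theta\in V$. The pair extends to a local biholomorphism $(\pi,B)\mapsto(\pi',B')$ that preserves $M$. Comparing tangent spaces gives $L(B')=L(B)$.

Fix $B$ and differentiate $\nabla Q(\beta'_h)=0$ with respect to $\pi$, for each $Q\in L(B)$. By (R2) at $B'$, the point $\beta'_h$ does not depend on $\pi$. Varying $\pi$ then shows that the $\mathrm{ev}_{\beta_h}$ and the $\mathrm{ev}_{\beta'_h}$ span the same $k$-dimensional space. So for each $j$,
$$\mathrm{ev}_{\beta'_j(B)}=\sum_h\sigma_h(B)\,\mathrm{ev}_{\beta_h}$$
with holomorphic coefficients $\sigma_h$.

As a function of $B$, the left side has a differential of rank at most $d$. By (R1), the rank on the right is at least $d\cdot\#\{h:\sigma_h\ne0\}$. Hence only one $\sigma_h$ is nonzero, and testing on affine functions gives $\beta'_j=\beta_h$. Thus $B'$ is a permutation of $B$, and (R1) forces the weights to agree. ∎

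### A.2 Proof of Lemma 2

Suppose each point of $X_0$ is a limit of points of $X_\delta$ as $\delta\to0$. Then each element of $H(X_0)$ is a limit of elements of $H(X_\delta)$. If $B$ satisfies (R1) for $H(X_0)$, approximate $k(d+1)$ polynomials whose images form a basis. This gives (R1) for small $\delta$. Next approximate a basis of $L(B)$, and subtract $o(1)$ multiples of the previous approximants to return to the kernel. This transfers (R2). So both properties pass from $X_0$ to $X_\delta$. We use this twice.

First, $H_\star=H(X_0)$ for $X_0=\{e_0+\sigma e_i:\sigma\in\mathbb R\setminus\{0\},\ i\in[D]\}$. Let $X_\delta$ be the curve
$$t\mapsto\Big(1,\frac\delta{t-1},\dots,\frac\delta{t-D}\Big).$$
Its point at $t=i+\delta/\sigma$ tends to $e_0+\sigma e_i$. Rescaling points does not change $H(X_\delta)$. After multiplication by $\prod_i(t-i)$, the coordinates form a basis of the polynomials of degree at most $D$. So the properties pass to the moment curve $\{(1,t,\dots,t^D):t\in\mathbb R\}$.

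Second, a nondegenerate arc satisfies $x_j(\tau)=\tau^j+o(\tau^D)$ for $0\le j\le D$ in suitable linear coordinates. Then $\delta^{-j}x_j(\delta t)\to t^j$. So the properties pass from the moment curve to an invertible linear image of the arc. ∎

### A.3 Proof of Lemma 3 when $k=T_r-1$

Since $\kappa(d,r)<T_r$, this is the largest possible $k$. Here $E=D+r+1-2k$.

Put $F_\tau(a,c)=c^r/r-(a-\tau)c$. For $a>\tau$, it has a nondegenerate critical point in $c$ at $c_\tau(a)=(a-\tau)^{1/(r-1)}$, with critical value
$$g_\tau(a)=-\tfrac{r-1}{r}(a-\tau)^{r/(r-1)}.$$
Polynomials of degree at most $r-1$ restrict to a space of dimension $T_r-1=k$ on the irreducible curve $a=c^{r-1}$. So we can choose distinct $a_1,\dots,a_k>0$ such that these polynomials take arbitrary values at the points $(a_h,c_0(a_h))$. The same then holds at the points $(a_h,c_\tau(a_h))$ for $\tau$ near $0$.

For $\tau_1,\dots,\tau_D$ near $0$, let $\beta_h=(a_h,c_{\tau_1}(a_h),\dots,c_{\tau_D}(a_h))$. By the choice of the $a_h$, the derivatives $\partial_{c_i}Q(\beta_h)$ of $Q\in H_\star$ can be prescribed arbitrarily. For the remaining conditions, consider
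$$Q=p(a)+\sum_i\sigma_iF_{\tau_i}(a,c_i),\qquad G=p+\sum_i\sigma_ig_{\tau_i},\qquad\deg p\le r.$$
For such $Q$ we have $\partial_{c_i}Q(\beta_h)=0$ and $(Q,\partial_aQ)(\beta_h)=(G,G')(a_h)$. A Schur complement gives
$$\det\nabla^2Q(\beta_1)=G''(a_1)\prod_i\sigma_i(r-1)c_{\tau_i}(a_1)^{r-2}. \tag{2}$$

The functions $\tau\mapsto g_\tau^{(j)}(a_h)$, for $h\in[k]$ and $j\in\{0,1,2\}$, are linearly independent. Indeed, $r/(r-1)$ is not an integer, so their continuations have branch points at the distinct $a_h$, with distinct exponents. Hence the vectors
$$\big((g_\tau(a_h),g_\tau'(a_h))_{h\in[k]},\ g_\tau''(a_1)\big)$$
span $\mathbb C^{2k+1}$ as $\tau$ ranges over any interval. The polynomials $p$ contribute $r+1$ dimensions, even without the last coordinate, because $2k>r$. By analyticity, for almost all $\tau_1,\dots,\tau_D$, every subfamily of the corresponding vectors together with these polynomials spans the largest dimension possible. This holds with and without the last coordinate.

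If $E\ge0$, the values $(G,G')(a_h)$ are therefore arbitrary, which proves (R1). If $E\ge1$, they remain arbitrary when any one $\sigma_i$ is fixed to $1$, and also when $G''(a_1)$ is fixed to $1$. So none of the linear functionals $\sigma_i$ and $G''(a_1)$ vanishes identically on the solutions of $(G,G')(a_h)=0$. A general solution makes (2) nonzero, which proves (R2). ∎

### A.4 Proof of Lemma 3 when $k\le T_r-2$

We let the lines of the star collapse onto one, study the limit, and then separate them again. Use coordinates $\beta=(u,z)$, with $u=(a,c)\in\mathbb C^2$ and $z\in\mathbb C^{D-1}$. Call a vector *vertical* if its $u$-part is zero. Define
$$W_l=\Big\{q_0(u)+\sum_{i=1}^{D-1}z_iq_i(u):\ \deg q_0\le l,\ \deg q_i\le l-1\Big\},$$
which has dimension $N_l$.

**Claim.** *If $E\ge0$, a general $B$ satisfies (R1) for $W_r$. If $E\ge1$, then also:*

*(i) the common null space $\mathcal K$ of the Hessians at $\beta_1$ of the members of $L(B)$ is vertical;*

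*(ii) some member of $L(B)$ has $\partial_cq_i(u_1)\neq0$ for all $i\ge1$.*

Let $\ell\ge E$ be the minimal dimension of $L(B)$. Condition (R1) says that $\ell=E$, so we may assume $\ell>0$. The set
$$\mathcal I=\{(B,Q):\dim L(B)=\ell,\ Q\in L(B)\}$$
is smooth and irreducible, of dimension $kd+\ell$. It is invariant under permuting the points, so an algebraic condition that holds generically for one $h$ does so for all $h$.

Take a general $(B,Q)\in\mathcal I$. Write $Q=gP$, where $g=\gcd(q_0,\dots,q_{D-1})$ has degree $j$, and $P\in W_l$ with $l=r-j$. We will use the identity $N_r-N_l=D(T_j+jl)+j$.

**Step 1: Common factors.** Suppose $g(u_h)=0$ for all $h$, so that $j\geq1$. Then $P(\beta_h)\nabla g(u_h)=0$. So either $g$ is singular at every $u_h$, or $P$ vanishes at every $\beta_h$. In each case $g$ and $P$ lie in linear spaces determined by $B$, and $\ell$ is at most the sum of their dimensions minus one.

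In the first case, Fact 1 of Appendix C gives $\ell\le(T_{j+1}-3k+\delta)+N_l-1$. Here $\delta=1$ if $(j,k)$ is $(2,2)$ or $(4,5)$, and $\delta=0$ otherwise. Thus
$$E-\ell\ge Djl+(D-1)(T_j-k)-\delta.$$
If $\delta=0$, then $3k\le T_j+j$, so $k<T_j$ and the right side is positive. It is also positive for $(j,k)=(4,5)$, and for $(j,k)=(2,2)$ because then $l\ge1$. This contradicts $\ell\ge E$.

In the second case the points are general, so $k\le T_j+j$ and $k\le N_l-1$. In particular $l\ge1$. Moreover $\ell\le(T_{j+1}-k)+(N_l-k)-1$, which gives
$$E-\ell\ge\Delta:=Djl+(D-1)T_j-Dk.$$
The two bounds on $k$ give, respectively,
$$\Delta\ge j\Big(D(l-1)-\frac{j+1}2\Big), \tag{3}$$
$$\Delta\ge(D-1)(T_j+j-k)+D\big(j(l-1)-T_l\big)+j-l. \tag{4}$$

- If $l\ge2$ and $j\le l$, then (3) is positive.
- If $l\ge2$ and $j>l$, then $j(l-1)\ge T_l$, so (4) is positive.
- If $l=1$, then $T_j+j-k=T_r-1-k\ge1$, so (4) gives $\Delta\ge r-3$. For $r=3$ we have exactly $\Delta=(D-1)(4-k)+(d-k)$, and both terms are nonnegative.

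We thus reach a contradiction unless $r=3$ and $d=k=4$.

In that remaining case $\ell=E=2$, so (R1) holds. The space $L(B)$ consists of the products $gP$, where $g$ runs over the conics through $u_1,\dots,u_4$ and $P$ is a fixed affine function vanishing at $\beta_1,\dots,\beta_4$. All coefficients of $P$ are nonzero, and $\nabla g(u_1)$ takes every value in $\mathbb C^2$. This gives (ii). The Hessian at $\beta_1$ is $\nabla g\nabla P^\top+\nabla P\nabla g^\top$. Its null vectors are annihilated by $\nabla g$, which gives (i).

From now on we may assume that $g(u_h)\ne0$ for all $h$.

**Step 2: Singular loci.** At a singular point $(u,z)$ of $Q$, all of $q_0,\dots,q_{D-1}$ vanish at $u$. Coprime polynomials in two variables have finitely many common zeros. So near $\beta_h$, the singular locus of $Q$ is the vertical affine space
$$\Lambda_h=\Big\{(u_h,z):\nabla q_0(u_h)+\sum_iz_i\nabla q_i(u_h)=0\Big\}.$$
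Let $\rho=\sum_h\dim\Lambda_h$.

Near our general point, the projection $\mathcal I\to W_r$ has constant rank, and its fiber over $Q$ is $\prod_h\Lambda_h$. Its local image is a manifold of dimension $kd+\ell-\rho$. Tangent vectors to $\mathcal I$ satisfy
$$\dot Q(\beta_h)=0,\qquad\nabla\dot Q(\beta_h)+\nabla^2Q(\beta_h)\dot\beta_h=0. \tag{5}$$

A tangent vector $\dot Q$ to the image lifts at every nearby point of the fiber. By (5), it vanishes on all of each $\Lambda_h$. These are $\rho+k$ independent conditions on $W_r$, because $k\le T_r$ lets us prescribe the affine functions $\dot Q(u_h,\cdot)$ arbitrarily. Hence
$$kd+\ell-\rho\le N_r-\rho-k.$$
That is, $\ell\le E$, and (R1) holds.

By (R1) the equations (5) are independent, so they define the tangent space of $\mathcal I$. Setting $\dot Q=0$ shows that $\prod_h\ker\nabla^2Q(\beta_h)$ is the tangent space of the fiber $\prod_h\Lambda_h$. This proves (i).

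**Step 3: Gradients.** Suppose (ii) fails, so that some $\partial_cq_i(u_1)$ with $i\ge1$ vanishes identically on $\mathcal I$. We may permute the points, permute the $z_i$, and exchange $a$ with $c$. It follows that for every member of $L(B)$, each $q_i$ with $i\ge1$ is singular at each $u_h$. Then so is $q_0$.

Let $n_j$ be the dimension in Fact 1. Some $q_i$ with $i\ge1$ is nonzero, since otherwise $g=q_0$ would vanish at $u_h$. So $n_{r-1}>0$. Fact 1 then gives $3k\le T_r$, and
$$n_{r-1}\le T_r-3k+1<T_r-k,\qquad n_r=T_{r+1}-3k.$$
Therefore
$$\ell\le n_r+(D-1)n_{r-1}<T_{r+1}-3k+(D-1)(T_r-k)=E,$$
a contradiction. The claim is proved.

**Step 4: Separating the lines.** Fix a general $B$ and nonzero numbers $\sigma_i$. Let $W^\tau$ consist of the polynomials
$$q_0(a,c)+\sum_i\int_0^{z_i}q_i(a,c+\tau\sigma_i\nu)\,d\nu,$$
with the same degree bounds as in $W_r$. Then $W^0=W_r$. For $\tau\ne0$, the space $W^\tau$ lies in $H_\star$, written in the coordinates $a,\ c,\ c+\tau\sigma_iz_i$. Condition (R1) persists for small $\tau$, so $H_\star$ is independent.

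Now let $E\ge1$. By (R1), every $Q_0\in L(B)$ extends to a holomorphic family $Q_\tau\in W^\tau$ singular at all the $\beta_h$. Take $Q_0$ as in (ii). The $zz$-block of $\nabla^2Q_\tau(\beta_1)$ is $\tau S+O(\tau^2)$, where
$$S=\operatorname{diag}\big(\sigma_i\,\partial_cq_i(u_1)\big).$$
For general $\sigma_i$, the bilinear form $S$ is nondegenerate on $\mathcal K$. To see that its determinant is a nonzero polynomial in the $\sigma_i$, keep a set of coordinates $z_i$ that restricts to a basis of $\mathcal K^*$ and set the other $\sigma_i$ to zero.

Suppose (R2) fails for $W^\tau$ along a sequence $\tau\to0$, with unit common null vectors $w_\tau\to w$. Then $w\in\mathcal K$. For every $w'\in\mathcal K$,
$$0=\tau^{-1}w'^\top\big(\nabla^2Q_\tau(\beta_1)-\nabla^2Q_0(\beta_1)\big)w_\tau\longrightarrow w'^\top Sw,$$
since $w$ and $w'$ are vertical. This contradicts nondegeneracy. So $H_\star$ is regular. ∎

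## B. Proofs: Recovery

Since $d\ge2s$, our parameters satisfy
$$k\lambda^{-s}\le\zeta,\qquad k^2(R/\lambda)^d\le\zeta,\qquad R^{-1/(2q)}=\zeta.$$
For a multi-index $\alpha$ with $|\alpha|\le2$, let $K_\alpha(v)=\mathbb E[\xi^\alpha\phi_v]$. We begin with two estimates.

First, integration by parts in $\omega$ gives $|K_\alpha(v)|\le C\,\mathbb E_t(1+|\langle v,x(t)\rangle|)^{-1}$. Split according to whether $|\langle v,x(t)\rangle|\le\|v\|^{1/2}$, and apply Fact 2. This yields
$$|K_\alpha(v)|\le C(1+\|v\|)^{-1/(2q)}. \tag{6}$$

Second, for every fixed $f\in L^2$,
$$\mathbb E_{\beta_h}|\langle\phi_{v_h},f\rangle|^2\le C\lambda^{-s}\|f\|^2. \tag{7}$$
Indeed, the left side is a quadratic form in $f$. Its kernel is the characteristic function of $\beta_h$ at $\lambda(\xi-\xi')$, which by smoothness has modulus at most $C(1+\lambda\|\xi-\xi'\|)^{-s-1}$. The vector $(\omega,\omega t)\in\mathbb R^s$ is a linear function of $\xi$ and has bounded density. So $\xi$ falls in any ball of radius $\rho$ with probability at most $C\rho^s$. Summing over dyadic shells bounds each row integral of the kernel by $C\lambda^{-s}$, and Schur's test gives (7).

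### B.1 Proof of Lemma 4

(a) The expected number of pairs within distance $4R$ is at most $Ck^2(R/\lambda)^d\le C\zeta$.

(b) Fix $v$. The summands $w_hK(v_h-v)\mathbf 1\{\|v_h-v\|>R\}$ are independent. They are bounded by $C\zeta$ by (6), and their total variance is at most $C\zeta$ by (7).

Since $\|\xi\|$ is bounded below, the decay of the characteristic function gives $|\mathbb EK(v_h-v)|\le C\lambda^{-s-1}$. The indicator changes each mean by at most $C(R/\lambda)^d$. So the sum has mean $O(\zeta)$.

Bernstein's inequality bounds the failure probability by $2\exp(-c\zeta^{-3/4})=2\exp(-c\log^{3/2}k)$. Now take a union bound over the $\mathrm{poly}(k)$ grid points.

(c) The diagonal blocks of $J_0^*J_0$ are identities, because $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$. Let $G_\alpha$ be the $k\times k$ matrix with zero diagonal and off-diagonal entries $K_\alpha(v_{h'}-v_h)$. It suffices to show that $\mathbb E\|G_\alpha\|^2\to0$ for $|\alpha|\le2$.

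For a uniformly random $S\subset[k]$ with coordinate projection $P_S$, we have $G_\alpha=4\,\mathbb E_S[P_SG_\alpha P_{S^c}]$. Fix $S$ and condition on $(v_h)_{h\in S}$. The columns $y_{h'}$ of $P_SG_\alpha P_{S^c}$, for $h'\notin S$, are then independent. Let $\Phi_S$ have columns $\phi_{v_h}$ for $h\in S$. Applying (7) to $f=\xi^\alpha\Phi_Su$, for unit vectors $u$, gives
$$\|\mathbb E\,y_{h'}y_{h'}^*\|\le C\lambda^{-s}\|\Phi_S\|^2.$$
Also $\|\Phi_S\|^2\le1+\|G_0\|$. Fact 3 and Jensen's inequality now give
$$\mathbb E\|G_\alpha\|^2\le C\zeta\,(1+\mathbb E\|G_0\|)+C\log k\cdot\mathbb E\max_{h'}\sum_{h\ne h'}|K_\alpha(v_{h'}-v_h)|^2 .$$

Pairs within distance $R$ contribute at most $C\zeta$ to the last expectation, as in (a). Let $Z_{h'}$ be the sum over the other pairs. Given $v_{h'}$, it is a sum of independent terms in $[0,C\zeta^2]$ with total mean at most $C\zeta$, by (6) and (7). Hence $\mathbb E\exp(Z_{h'}/(C\zeta^2))\le\exp(2/\zeta)$, and
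$$\mathbb E\max_{h'}Z_{h'}\le C\zeta^2(\log k+2/\zeta)=O(\zeta).$$

We conclude that $\mathbb E\|G_\alpha\|^2\le C\zeta(\log k+\mathbb E\|G_0\|^2)$. Taking first $\alpha=0$ and then general $\alpha$ gives $\mathbb E\|G_\alpha\|^2=O(1/\log k)$. ∎

### B.2 Proof of Lemma 5

By (1), the score of $v$ is $\sum_hw_hK(v_h-v)+o(1)$, uniformly on $\mathcal G$. By Lemma 4(a,b), this equals $w_hK(v_h-v)+o(1)$ if $v$ is within $R$ of some $v_h$, and $o(1)$ otherwise.

The function $K$ is continuous, equals $1$ at $0$, and tends to $0$ at infinity. For $v\ne0$ it is less than $1$, because $\langle v,\xi\rangle$ has no atoms. So $K(v)\ge1-o(1)$ forces $\|v\|=o(1)$.

Suppose the points chosen so far are within $R$ of distinct $v_h$, and call those $v_h$ matched. All grid points within $R$ of a matched $v_h$ have been deleted. By Lemma 4(a), none within $R$ of an unmatched one has been deleted. If $w$ is the largest unmatched weight, the best remaining score is at least $w-o(1)$. So the next choice $v$ is within $R$ of an unmatched $v_h$, with $K(v_h-v)\ge1-o(1)$. The error terms do not depend on the round, so induction completes the proof. ∎

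### B.3 Proof of Lemma 6

For large $k$, Lemma 5 gives $\|\tilde v_h-v_h\|_\infty\le\gamma$, so $z^*\in\mathcal C$. Let $\Phi$ have columns $\phi_{v_h}$. Lemma 4(c) gives $\|\Phi\|\le2$. If $\Phi'$ has columns $\phi_{v_h+\eta_h}$ with $\|\eta_h\|_\infty\le2\gamma$, then
$$\Phi'-\Phi=\sum_{\alpha\ne0}\frac{(i\xi)^\alpha}{\alpha!}\,\Phi\operatorname{diag}(\eta_h^\alpha).$$
Since $\xi$ is bounded, $\|\Phi'-\Phi\|\le2(e^{C\gamma}-1)=O(\gamma)$.

For $z\in\mathcal C$, put $\delta_h=z_h/z_{h0}$. By (1), up to an operator of norm $O(\sqrt k\,2^{-r})$, the derivative $\Psi'(z)$ has columns
$$(1-i\langle\delta_h,\xi\rangle)\,\phi_{\tilde v_h+\delta_h}\qquad\text{and}\qquad i\xi_j\,\phi_{\tilde v_h+\delta_h}.$$
Therefore $\|\Psi'(z)-J_0\|\le C\gamma+o(1)$ uniformly on $\mathcal C$. In the same way, $\|J-J_0\|\le C\gamma+o(1)$. For small $\gamma$ and large $k$, Lemma 4(c) then gives
$$\|J\|\le2,\qquad\|I-\operatorname{Re}J^*\Psi'(z)\|\le\tfrac12\quad\text{for all }z\in\mathcal C.$$

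Integrating along the segment from $z^*$ to $z$, and using $\Psi(z^*)=Y$, we obtain
$$\big\|z-z^*+\operatorname{Re}J^*(\hat Y-\Psi(z))\big\|\le\tfrac12\|z-z^*\|+2\|\hat Y-Y\|.$$
Projection onto the convex set $\mathcal C$ does not increase the distance to $z^*$. ∎

## C. Basic lemmas

We use three published results.

**Fact 1** (the planar case of Alexander & Hirschowitz, 1995). Let $n_j$ be the dimension of the space of polynomials of degree at most $j$ on $\mathbb C^2$ that are singular at $k$ general points. Then $n_j=\max\{0,T_{j+1}-3k\}$, except for $(j,k)=(2,2)$ and $(4,5)$. In those two cases $T_{j+1}=3k$ and $n_j=1$.

**Fact 2** (Carbery & Wright, 2001). If $f\neq0$ is a polynomial of degree at most $q$ and $t$ is uniform on $[-1,1]^b$, then $\Pr(|f(t)|\le\delta\|f\|_{L^2})\le C_{b,q}\,\delta^{1/q}$ for all $\delta>0$.

**Fact 3** (Tropp, 2016). For independent positive semidefinite $k\times k$ random matrices $X_j$,
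$$\mathbb E\Big\|\sum_jX_j\Big\|\le2\Big\|\sum_j\mathbb EX_j\Big\|+C\log(2k)\,\mathbb E\max_j\|X_j\|,$$
where $C$ is an absolute constant.
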